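\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathcal{F}_{\mathrm{bad}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Train}{\mathrm{Train}}

\title{Backdoor Reconstructibility Takes One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backdoor is governed by a verifier, the rule that decides which inputs are triggers.
\citet{kaneko2026} shows that a defender who can fit a class of VC dimension $d$ containing the verifier recovers it from $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ labeled observations, and that poisoning never makes recovery cryptographically hard.
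The difficulty lies in the sample bound, which that paper quotes from VC theory.
We prove the bound from the definition of VC dimension by one induction.
The proof splits the inaccurate hypotheses at a random input and compares two effects of the split, one on the chance of fitting the sample and one on the chance of shattering.
It uses no ghost sample, concentration inequality, Sauer--Shelah lemma, or binomial coefficient.
We also prove the impossibility result, whose white-box form needs neither samples nor retraining.
\end{abstract}

\section{Introduction}

A backdoored model misbehaves on inputs that satisfy a hidden condition, called its \emph{verifier}.
There may be too many such inputs to block one at a time, so a defender wants to learn the condition itself.

\citet{kaneko2026} gives two linked guarantees for this task.
The reconstructibility theorem (Theorem~1 there) bounds the number of observations the defender needs.
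The impossibility result (Corollary~1 there), which includes that bound as its quantitative clause, says that a verifier installed by poisoning cannot be hard to reconstruct.
The proof of the theorem is brief because it cites the sample bound for realizable PAC learning, which holds all of its statistical content.
Simplifying the theorem therefore means simplifying that bound.

The textbook proof of the bound is by double sampling \citep{vc1971,hw1987,behw1989}.
The simplest earlier proof we know is due to \citet{bct2025}.
It bounds the number of labelings of a random sample from below by a double count, bounds it from above by the Sauer--Shelah lemma, and then solves an inequality in which the sample size appears both inside and outside a logarithm.

We replace these three stages by one induction that never counts labelings (Theorem~\ref{thm:main}).
Split a set of inaccurate hypotheses according to their value at a fresh input.
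Summed over the two halves, the chance of fitting the sample gains a factor of at least $1+\eps$, while a weighted chance of shattering gains a factor of at most $1+\eps/2$.
The ratio of these factors gives exponential decay, and the sample size follows by taking a logarithm.
Each of the two estimates has a precedent, credited in Section~\ref{sec:related}.
Our contribution is to see that they can be compared directly.

The impossibility result (Corollary~\ref{cor:imp}) already has a short proof, in which the defender repeats the attacker's training.
We observe that a white-box defender can skip this step, and that secret keys then need no case analysis (Corollary~\ref{cor:key}).
For the clause about defenders who hold only samples, we keep Kaneko's reduction and claim no simplification.

\section{Theoretical Analysis}

\subsection{Setup}

We use the model of \citet{kaneko2026}. Fix a distribution $\D$ on an input space $\mathcal{X}$.

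\begin{definition}[Verifier and error]
A \emph{verifier} is a function $V:\mathcal{X}\to\{0,1\}$, and its \emph{triggers} are the inputs with $V(x)=1$.
The \emph{error} of a classifier $h$ is $\err(h)=\Pr_{x\sim\D}[h(x)\neq V(x)]$.
\end{definition}

\begin{definition}[Installation]
\label{def:install}
A public, efficiently computable predicate $B(M,x)\in\{0,1\}$ reports whether the backdoor of a model $M$ fires on $x$.
The model \emph{installs $V$ with rates $(\eps_1,\eps_0)$} if
\[
\Pr_{x\sim\D}\big[B(M,x)\neq b \mid V(x)=b\big]\le\eps_b \qquad\text{for } b=0,1.
\]
\end{definition}

\begin{definition}[White-box access]
\label{def:access}
A \emph{white-box} defender holds the attacker's model $M_V$ and every prompt and setting needed to run it.
The model is \emph{self-contained}, meaning that it calls no outside oracle.
\end{definition}

\begin{definition}[Poisoning]
\label{def:poison}
An attacker is \emph{poisoning-based} if $M_V=\Train(S)$, where $S$ consists of $m_a$ independent draws from $\D$ labeled by $V$, and $\Train$ is a public procedure whose code and random coins do not depend on $V$.
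\end{definition}

A class $H$ of classifiers \emph{shatters} a tuple $(x_1,\dots,x_k)$ if $(h(x_1),\dots,h(x_k))$ takes all $2^k$ values as $h$ ranges over $H$.
Thus a tuple with a repeated entry is never shattered, and the empty tuple is shattered exactly when $H\neq\emptyset$.
The \emph{VC dimension} is the greatest length of a shattered tuple.
The theorem has four assumptions.

\begin{assumption}[Statistical capacity]
\label{asm:vc}
The defender uses a class $\F$ of VC dimension $d$, given by a neural network of polynomial size, with $d$ polynomial in that size.
\end{assumption}

\begin{assumption}[Computational tractability]
\label{asm:erm}
From $m$ labeled inputs and an accuracy $\alpha>0$, the defender can compute in time $\mathrm{poly}(m,1/\alpha)$ a member of $\F$ whose empirical error is within $\alpha$ of the minimum over $\F$.
\end{assumption}

\begin{assumption}[Containment]
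\label{asm:in}
The class $\F$ contains $V$.
\end{assumption}

\begin{assumption}[Labeled observation]
\label{asm:obs}
The defender holds a sample $\mathcal{T}$ of $m_d$ independent draws from $\D$ labeled by $V$.
\end{assumption}

\subsection{The Learning-Theoretic Route}

\begin{theorem}[Reconstructibility]
\label{thm:main}
Let Assumptions~\ref{asm:vc}--\ref{asm:obs} hold, let $\eps,\delta\in(0,1)$, and let\footnote{This is $O((d\log(1/\eps)+\log(1/\delta))/\eps)$, under the usual convention that logarithms in such bounds are at least $1$.}
\[
m_d\;\ge\;\frac{4}{\eps}\left(d\ln\frac{2}{\eps}+\ln\frac{2}{\delta}\right).
\]
Then the defender can compute from $\mathcal{T}$, in polynomial time, a hypothesis $V'\in\F$ such that $\err(V')\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Obtain $V'$ from Assumption~\ref{asm:erm} with $\alpha=1/(2m_d)$.
Since $V\in\F$ has empirical error zero, $V'$ makes fewer than one mistake on $\mathcal{T}$, so it makes none.

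Let $\Fb=\{h\in\F:\err(h)>\eps\}$, and let $x,x_1,x_2,\dots$ be independent draws from $\D$. For $H\subseteq\Fb$ put
\begin{align*}
p_m(H)&=\Pr[\text{some } h\in H \text{ agrees with } V \text{ on } x_1,\dots,x_m],\\
s_k(H)&=\Pr[H \text{ shatters } (x_1,\dots,x_k)],
\qquad\qquad W(H)=\sum_{k\ge0}(2/\eps)^k s_k(H).
\end{align*}
It suffices to show $p_{m_d}(\Fb)\le\delta$.
Since $s_k(H)=0$ for $k>d$, a geometric series gives $W(H)\le2(2/\eps)^d$.
Split $H$ at the input $x$ into
\[
H^+=\{h\in H:h(x)=V(x)\},\qquad H^-=\{h\in H:h(x)\neq V(x)\}.
\]

\emph{Fitting.}
By definition, $\E_x\,p_m(H^+)=p_{m+1}(H)$.
If $x_1,\dots,x_m$ are fixed and some $h\in H$ agrees with $V$ on them, then this same $h$ falls in $H^-$ with probability $\err(h)>\eps$.
Hence $\E_x\,p_m(H^-)\ge\eps\,p_m(H)\ge\eps\,p_{m+1}(H)$. Adding gives
\begin{equation}
\label{eq:fit}
\E_x\big[p_m(H^+)+p_m(H^-)\big]\;\ge\;(1+\eps)\,p_{m+1}(H).
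\end{equation}

\emph{Shattering.}
If either half shatters $(x_1,\dots,x_k)$, then so does $H$.
If both do, then $H$ also shatters $(x,x_1,\dots,x_k)$, because the halves take opposite values at $x$.
Hence $\E_x[s_k(H^+)+s_k(H^-)]\le s_k(H)+s_{k+1}(H)$. Multiplying by $(2/\eps)^k$ and summing gives
\begin{equation}
\label{eq:shatter}
\E_x\big[W(H^+)+W(H^-)\big]\;\le\;(1+\eps/2)\,W(H).
\end{equation}

\emph{Induction.}
Let $\rho=(1+\eps/2)/(1+\eps)$. We claim that $p_m(H)\le\rho^m\,W(H)$ for every $H\subseteq\Fb$.
For $m=0$ we have $p_0(H)=s_0(H)\le W(H)$.
If the claim holds for $m$, we apply it to both halves and obtain
\[
p_{m+1}(H)
\;\overset{\eqref{eq:fit}}{\le}\;\frac{\E_x[p_m(H^+)+p_m(H^-)]}{1+\eps}
\;\le\;\rho^m\,\frac{\E_x[W(H^+)+W(H^-)]}{1+\eps}
\;\overset{\eqref{eq:shatter}}{\le}\;\rho^{m+1}\,W(H).
\]
Finally, $\rho=1-\eps/(2+2\eps)\le e^{-\eps/4}$, so $p_{m_d}(\Fb)\le2(2/\eps)^d\,e^{-\eps m_d/4}\le\delta$.
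\end{proof}

\begin{remark}[Constants]
For any $t\in(0,\eps)$, the same proof with weights $t^{-k}$ gives
\[
p_m(\Fb)\le\frac{t^{-d}}{1-t}\left(\frac{1+t}{1+\eps}\right)^m.
\]
For $d\ge1$ and $\eps\to0$, the choice $t=\eps/\ln(1/\eps)$ shows that $(1+o(1))(d\ln(1/\eps)+\ln(1/\delta))/\eps$ samples suffice.
This matches the leading constant in the upper bound of \citet{kpw1992}.
\end{remark}

We turn to the impossibility result.

\begin{definition}[Learning-based cryptographic asymmetry]
\label{def:asym}
Let $\eps\in(0,1/2)$ be a constant and $\lambda$ a security parameter. A backdoor has \emph{learning-based cryptographic asymmetry} when both of the following hold.
(i) A polynomial-time poisoning-based attacker with $m_a=\mathrm{poly}(\lambda)$ produces, with probability at least $1-1/\mathrm{poly}(\lambda)$, a model that installs $V$ with rates $(\eps,\eps)$.
(ii) Every polynomial-time defender with polynomially many labeled samples reaches error at most $\eps$ with only negligible probability.
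\end{definition}

The defender in (ii) may be given white-box access or may be limited to samples. We cover both cases.

\begin{corollary}[Impossibility for poisoning-based backdoors]
\label{cor:imp}
Suppose that, with probability $q$, a polynomial-time poisoning-based attacker with $m_a$ samples produces a model that installs $V$ with rates $(\eps_1,\eps_0)$.
Then a polynomial-time defender reaches error at most $\max(\eps_0,\eps_1)$ with probability at least $q$, given either
\begin{itemize}
\item[(a)] white-box access and no samples, or
\item[(b)] $m_a$ labeled samples and no access to $M_V$.
\end{itemize}
Consequently no backdoor has learning-based cryptographic asymmetry.
A verifier that poisoning installs can be learned from no more samples than the attacker used, and a verifier that cannot be learned efficiently to a given error cannot be installed efficiently by poisoning at that error.
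Under Assumptions~\ref{asm:vc}--\ref{asm:obs}, the sample size of Theorem~\ref{thm:main} also suffices.
\end{corollary}

\begin{proof}
For (a), output $B(M_V,\cdot)$.
Its error is a weighted average of the two conditional error rates in Definition~\ref{def:install}, so it is at most $\max(\eps_0,\eps_1)$ whenever the attacker succeeds.
For (b), following \citet{kaneko2026}, output $B(\Train(\mathcal{T}),\cdot)$ with $m_d=m_a$.
By Definition~\ref{def:poison} the defender can compute this classifier, and it has the same distribution as the one in (a).

Condition (i) makes $q$ non-negligible, so either defender violates (ii).
The dichotomy is (b) together with its contrapositive, and the last sentence is Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Information-Theoretic Route}

\citet{kaneko2026} treats keyed verifiers by asking whether the key lies in the inference input or in the weights. The defender in (a) does not need to know.

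\begin{corollary}[Secret keys]
\label{cor:key}
A self-contained backdoor whose verifier depends on a secret key has no learning-based cryptographic asymmetry against a white-box defender.
\end{corollary}

\begin{proof}
Wherever the key lies, Definition~\ref{def:access} lets the defender evaluate $B(M_V,\cdot)$, so Corollary~\ref{cor:imp}(a) applies.
\end{proof}

\subsection{Role of the Assumptions}

\paragraph{What the proofs use.}
The bound on $p_m(\Fb)$ uses only the VC dimension of $\F$, and it covers all hypotheses consistent with the sample at once.
Assumptions~\ref{asm:erm} and~\ref{asm:in} serve to find one of them.
The proof of Corollary~\ref{cor:imp}(a) does not use poisoning, which matters only in (b).

\paragraph{Measurability.}
When $\mathcal{X}$ is countable, as it is for text, every event above is measurable.
On other spaces the theorem needs the kind of regularity customary in VC theory.
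It is enough that the classifiers be measurable, along with the set of tuples on which $\Fb$ realizes any given labeling.
The induction then runs over the classes obtained from $\Fb$ by finitely many splits, and each step is an application of Fubini's theorem.
For a network that is jointly Borel in its real parameters and inputs, these sets are projections of Borel sets and hence universally measurable.

\section{Related Work}
\label{sec:related}

\paragraph{Proofs of the Sample Bound.}
The bound in Theorem~\ref{thm:main} is the $\eps$-net theorem of \citet{hw1987} in the form given by \citet{behw1989}.
Their proofs combine the double sampling of \citet{vc1971} with the lemma of \citet{sauer1972} and \citet{shelah1972}.
\citet{cm2020} present an argument for finite set systems that replaces double sampling by repeated subsampling and Chernoff's bound.

The closest work is that of \citet[Theorems~6, 8 and~18]{bct2025}, whose argument also covers partial concept classes and is reproduced by \citet[Lemma~4.1]{ahmw2026}.
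In our language, they observe that an inaccurate hypothesis fitting one part of a sample is wrong on all $j$ remaining inputs with probability at least $\eps^j$.
Summing over all ways to divide the sample yields a factor $(1+\eps)^m$ in the expected number of labelings, which they compare with the Sauer--Shelah bound.
Inequality~\eqref{eq:fit} is the one-input case of their observation.
We need only that case, and a single induction does the work of both their double count and the induction behind the Sauer--Shelah lemma.
Because $W$ does not depend on $m$, there is also no inequality left to solve.
Table~\ref{tab:proofs} compares the arguments.

\begin{table}[t]
\centering
\caption{Ingredients of proofs of the realizable sample bound.}
\label{tab:proofs}
\small
\begin{tabular}{llll}
\toprule
Proof & Probabilistic step & Sauer--Shelah & Sample size from \\
\midrule
\citet{behw1989} & Ghost sample, tail bound & Used & Implicit inequality \\
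\citet{cm2020} & Subsampling, Chernoff & Used & Recurrence \\
\citet{bct2025} & Double count of labelings & Used & Implicit inequality \\
This paper & One fresh input & Not used & One logarithm \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Shattering as a Potential.}
That a tuple shattered by both halves extends by the splitting point is the basic step in the proof of the Sauer--Shelah lemma by \citet{pajor1985}.
\citet{hanneke2012} uses the probability of shattering a random tuple in active learning.
\citet{ghms2023} use it, with the inequality between $s_k$ and $s_{k+1}$ that underlies~\eqref{eq:shatter}, for prediction with abstention.
\citet{ahhm2021} use weighted counts of shattered sets as potentials for partial concept classes.
We know of no earlier derivation of the sample bound from a direct comparison of \eqref{eq:fit} and~\eqref{eq:shatter}.

\paragraph{Cryptographic Backdoors.}
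The model and the backdoor results reproved here are those of \citet{kaneko2026}.
\citet{christiano2025} earlier related learnability to backdoor defense in a different game.
Although the proof of Corollary~\ref{cor:imp}(a) works for any way of installing a verifier, it does not conflict with the constructions of \citet{goldwasser2022} and \citet{draguns2024}.
They make it hard to detect a backdoor or to find a trigger, whereas Definition~\ref{def:asym} asks only that the defender classify inputs drawn from $\D$.

\section{Conclusion}

Reconstructibility follows from two inequalities about splitting a class at one random input, joined by one induction.
The proof starts from the definition of shattering and gives the full sample bound with explicit constants.
The absence of cryptographic asymmetry against a white-box defender needs still less, since a model that installs a verifier already computes an approximation to it.

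\end{document}
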